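# A Sharp Bandwidth Threshold for Data-Independent Convergence of Smooth Time-Invariant Solvers of Separable Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many real signals agents must exchange to solve $(\sum_i A_i)x=\sum_i b_i$, $x\in\mathbb R^m$, at a rate that does not depend on the data. We consider continuously differentiable, time-invariant algorithms with any finite memory that have a single, nondegenerate equilibrium for each instance. If some two agents together emit fewer than $m^2+2m$ signals, the worst-case convergence rate decays at least as a power of the condition number, with an exponent that depends on the memory. This holds in discrete time, and in continuous time with bounded poles, even when every $A_i$ has positive definite symmetric part. For such data the threshold is sharp, and for two agents we find all feasible ways of dividing it. For symmetric positive definite data the threshold is $m(m+5)/2$. Finally, if the poles themselves are to be independent of the (nonsymmetric) data, the least total number of signals for $n$ agents is exactly $nm(m+3)/2-m$.

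## I. Introduction

Linear equations whose data are sums of local contributions arise in sensor fusion and network optimization. Two distributed approaches to them have complementary merits. The agents can average their matrices entry by entry [2]. This converges at a rate set by the network alone, but takes on the order of $m^2$ signals per agent. Alternatively, they can exchange only vectors. The algorithms of Srivastava and Cortés [1] converge exponentially over directed networks with $O(m)$ signals per agent, but their rates depend on the matrices. It is natural to ask for both merits at once, perhaps through nonlinear gains, additional memory, or $m^{3/2}$ signals. We show that no smooth time-invariant algorithm with a globally attractive, exponentially stable equilibrium offers them.

*Literature Review:* Existing lower bounds for linear equations concern a finite budget of rounds, queries or messages. Arjevani and Shamir [3] show that the number of rounds must grow with the condition number. They assume a span condition on the updates and a sufficiently large dimension, and their bound without the span condition covers one round. The work [4] bounds the number of matrix-vector products, and [5], [6] study the total number of bits. For real messages, Abelson [7] bounds the length of terminating protocols by the rank of a mixed Hessian. Luo and Tsitsiklis [8] show that an entry of $(A_1+A_2)^{-1}$ takes $\Omega(m^2)$ messages within a restricted class of protocols. A bound on total communication cannot exceed the cost of sending the data once. It therefore does not constrain the asymptotic rate, in fixed dimension, of dynamics that communicate forever.

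The closest model to ours comes from mathematical economics. There one counts the messages needed to verify an equilibrium [9], and it is known that stability can require more information [10], [11]. The product structure in Lemma IV.1(i) is a basic idea of that literature and of [7]. Linearization is used in [12] to bound the speed of smooth averaging algorithms, and rank arguments are classical in communication complexity [13]. We are not aware of an earlier bandwidth threshold for a data-independent rate.

*Statement of Contributions:* We study $C^1$ time-invariant algorithms with finite memory and one nondegenerate equilibrium per instance. We impose no linearity or span condition, and no bound on the derivatives of the messages. For local matrices with positive definite symmetric part, $m$ signals per agent suffice for exponential convergence. We prove that the dependence on conditioning remains polynomial as long as some two agents emit fewer than $m^2+2m$ signals, or $m(m+5)/2$ for symmetric data. For algorithms that need no special initialization, the same bound holds across every cut of the network. At the threshold, the dependence can be removed entirely. For two agents and nonsymmetric data, a data-independent rate is possible with $k_1$ and $k_2$ signals if and only if
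$$k_1\ge m,\qquad k_2\ge m,\qquad k_1+k_2\ge m^2+2m .$$
We then determine the exact total number of signals that $n$ agents need to make the poles independent of the data. This last lower bound holds on arbitrarily small open sets of instances.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the maximum norm. The symbols $\succ,\succeq$ refer to the semidefinite order. A *fiber* of a map is a nonempty preimage of a point.

## II. Preliminaries

We collect the classical facts used later and derive two consequences.

*Dimension Theory:* A compact set in Euclidean space with zero $\nu$-dimensional Hausdorff measure has covering dimension at most $\nu-1$ [14, Ch. VII]. That is, it has finite open covers of arbitrarily small mesh in which each point lies in at most $\nu$ sets. Lebesgue's covering theorem [14, Ch. IV] states that if each point of $[0,1]^\nu$ lies in at most $\nu$ members of a finite closed cover, then some member meets two opposite faces. By shrinking the sets, the same holds for open covers.

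**Lemma II.1** *(Maps of deficient rank have a large fiber):* Let $p$ be a $C^1$ map from a neighborhood of $[0,1]^\nu$ to a Euclidean space, whose derivative has rank less than $\nu$ on the cube. For every integer $R\ge1$, there are $t^0,\dots,t^R\in[0,1]^\nu$ with the same image and with $\|t^s-t^{s'}\|_\infty\ge1/R$ for $s\ne s'$.

*Proof:* By the area formula [15, §3.2], the image of the cube has zero $\nu$-dimensional Hausdorff measure. Cover it by finitely many open sets of diameter less than $\delta$, with each point in at most $\nu$ of them. The connected components of their preimages form an open cover of the cube with the same multiplicity bound. By Lebesgue's theorem applied to a finite subcover, one component meets two opposite faces. Some coordinate $t_j$ then takes all values in $[0,1]$ on this component. Choose points in it with $t_j=s/R$ for $s=0,\dots,R$. Their images are within $\delta$ of each other. Now let $\delta\to0$ along a sequence for which $j$ is fixed and the points converge. ∎

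*Matrix Analysis:* A strictly diagonally dominant matrix is invertible. If $K$ is real and skew-symmetric with singular values $\sigma_l$, then
$$\det(I+K)=\prod_l(1+\sigma_l^2)^{1/2}.$$
Hence $\det(P+K)\ge\det P$ for $P\succ0$. The logarithm is operator monotone: $0\prec P\preceq P'$ implies $\log P\preceq\log P'$ [16, Ch. V].

*Product Functions:* A *product function* on $X_1\times\dots\times X_n$ has the form $p_1(\theta_1)\cdots p_n(\theta_n)$, with continuous, possibly complex, factors. Rosenlicht's unit theorem [17] states that if $\mathcal R_1,\dots,\mathcal R_n$ are finitely generated $\mathbb C$-algebras that are integral domains, then every unit of $\mathcal R_1\otimes\dots\otimes\mathcal R_n$ has the form $p_1\otimes\dots\otimes p_n$.

**Lemma II.2** *(Invertible sums of products):* Let $X_1,\dots,X_n$ be nonempty topological spaces. If $\phi$ and $1/\phi$ are finite sums of product functions, then $\phi$ is a product function on some product of nonempty open subsets of the $X_i$.

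*Proof:* For each $i$, list the finitely many factors on $X_i$ that occur in the two sums. Each nonempty open subset of $X_i$ defines an ideal, consisting of the complex polynomial relations that these factors satisfy on it. Polynomial rings are Noetherian, so we can choose a subset $X_i'$ whose ideal is maximal among these.

Let $\mathcal R_i$ be the algebra of functions on $X_i'$ generated by the factors. If $fg=0$ in $\mathcal R_i$ and $f\neq0$, then $g$ vanishes on a nonempty open subset of $X_i'$, and $g=0$ by maximality. Thus $\mathcal R_i$ is a domain. The tensor product of the $\mathcal R_i$ embeds in the functions on $\prod_iX_i'$, and $\phi$ is a unit in it. The unit theorem gives the claim. ∎

## III. Problem Formulation

Each of $n\ge2$ agents holds data $\theta_i=(A_i,b_i)\in\mathcal S\times\mathbb R^m$. Here $\mathcal S$ is either $\mathbb R^{m\times m}$ or the space of symmetric matrices, and $D=\dim\mathcal S$. Every agent seeks the solution $x^*$ of
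$$Ax=b,\qquad A=\sum_iA_i,\quad b=\sum_ib_i. \tag{1}$$
For $1<\kappa\le\infty$, let $\Omega_\kappa$ be the set of instances $\theta=(\theta_1,\dots,\theta_n)$ such that
$$A_i+A_i^\top\succ I,\qquad\|A_i\|<\kappa\qquad\text{for all }i.$$
The parameter $\kappa$ measures the conditioning of the data.

Let $\Delta$ denote either the time derivative or the forward difference $\Delta\zeta(t)=\zeta(t+1)-\zeta(t)$. We consider algorithms
$$\begin{aligned}
u_i&=g_i(\theta_i,\eta_i,\xi)\in\mathbb R^{k_i}, &\qquad \Delta\eta_i&=f_i(\theta_i,\eta_i,\xi,u),\\
x_i&=h_i(\theta_i,\eta_i,\xi,u)\in\mathbb R^m, & \Delta\xi&=f_0(\xi,u),
\end{aligned}\tag{2}$$
where all maps are $C^1$ and $u=(u_1,\dots,u_n)$. Agent $i$ has a private state $\eta_i$, emits $k_i$ *signals* $u_i$, and forms an estimate $x_i$. All agents hear all signals and may read a shared state $\xi$ at no cost. Lower bounds for (2) therefore hold for every fixed communication digraph.

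We collect the states in $\zeta=(\xi,\eta_1,\dots,\eta_n)\in\mathbb R^d$, with $d\geq1$. After substituting for $u$, we write $\Delta\zeta=\Phi(\theta,\zeta)$ and $x_1=\Psi(\theta,\zeta)$.

**Definition III.1** *(Solver and spread):* Let $\Omega=\Theta_1\times\dots\times\Theta_n$ be a nonempty open set of instances on which $A$ is invertible. Algorithm (2) is a *solver* on $\Omega$ if, for every $\theta\in\Omega$,

1. it has exactly one equilibrium $\zeta^*(\theta)$;
2. the Jacobian $J(\theta)=\partial_\zeta\Phi(\theta,\zeta^*(\theta))$ is invertible;
3. all estimates equal $x^*$ at the equilibrium.

The eigenvalues of $J(\theta)$ are the *poles*. Let $\ell$ and $L$ be the infimum and supremum of their moduli over $\Omega$. The *spread* is $\Lambda=L/\ell\in[1,\infty]$.

The first two conditions hold whenever the equilibrium is globally attractive and locally exponentially stable. They imply, by the implicit function theorem, that $\zeta^*$ is $C^1$.

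The spread limits the convergence rate. In discrete time, if $I+J(\theta)$ has spectral radius at most $\rho<1$ for all instances, then
$$1-\rho\le 2/\Lambda. \tag{3}$$
In continuous time, a decay rate valid for all instances is at most $L/\Lambda$. Here $L$ must be kept bounded, since otherwise one could rescale time. In both cases, a data-independent rate requires finite spread on $\Omega_\infty$.

**Remark 1** *(The algorithm of [1] is a solver):* Consider a strongly connected, weight-balanced digraph with Laplacian $\mathsf L$. In the coordinates $z_i=y_i-A_ix_i+b_i$, the distributed algorithm of [1, Sec. IV] reads
$$\dot x_i=-\alpha\sum_j\mathsf L_{ij}x_j-n\beta A_i^\top y_i,\qquad \dot z_i=-\gamma\sum_j\mathsf L_{ij}y_j .$$
Its initialization confines it to the invariant subspace $\sum_iz_i=0$. Take this subspace as the space of $\xi$, and set $u_i=(A_ix_i-b_i,\,A_i^\top y_i)$. This gives (2) with $k_i=2m$.

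At an equilibrium, all $y_i$ equal some $\bar y$. Summing the first equation gives $A^\top\bar y=0$, so $\bar y=0$. The $x_i$ then agree and solve (1). The dynamics are affine, so uniqueness of the equilibrium makes $J$ invertible. •

## IV. Bandwidth for a Data-Independent Rate

We first describe the instances that produce the same signals at equilibrium. We then prove the lower bound and construct algorithms that attain it.

### A. Structure of the Equilibria

Fix a solver on $\Omega$. Let $\pi(\theta)=(\xi^*(\theta),u^*(\theta))$ be the public part of its equilibrium.

**Lemma IV.1** *(Fibers of the public equilibrium):*

(i) Every fiber of $\pi$ is a product $X_1\times\dots\times X_n$. On it, $\eta_i^*$ is a continuous function of $\theta_i$ alone, and $x^*$ is constant.

(ii) For every $\theta$ and $i$, the kernel of $\partial_{\theta_i}\pi$ contains a subspace of dimension at least $D+m-k_i$ whose elements satisfy $\delta b_i=\delta A_i\,x^*$. In particular, $k_i\ge m$.

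*Proof:* (i) Fix a value $(\xi,u)$ of $\pi$. Let $Z_i$ be the set of pairs $(\theta_i,\eta_i)$ with $\theta_i\in\Theta_i$ and
$$g_i(\theta_i,\eta_i,\xi)=u_i,\qquad f_i(\theta_i,\eta_i,\xi,u)=0. \tag{4}$$
Let $X_i$ be the projection of $Z_i$ to $\Theta_i$. Any choice of one element from each $Z_i$ gives an instance together with an equilibrium for it. Since equilibria are unique, the fiber equals $\prod_iX_i$, and $Z_i$ is a graph over $X_i$. Continuity follows from that of $\zeta^*$. On the fiber, $x^*=h_1$ depends only on $\theta_1$, and $x^*=h_2$ depends only on $\theta_2$. Hence $x^*$ is constant.

(ii) Linearize (4) in $(\theta_i,\eta_i)$, keeping $(\xi,u)$ fixed. Counting equations shows that the solutions $(\delta\theta_i,\delta\eta_i)$ form a space of dimension at least $D+m-k_i$. Given a solution, extend $\delta\eta_i$ by zeros to a vector $\delta\zeta$. No signal varies to first order, so
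$$\partial_{\theta_i}\Phi\,\delta\theta_i+J\,\delta\zeta=0.$$
Since $J$ is invertible, $\delta\zeta=\partial_{\theta_i}\zeta^*\,\delta\theta_i$. Thus $\delta\theta_i$ determines $\delta\eta_i$, and $\partial_{\theta_i}\pi\,\delta\theta_i=0$. The estimate of any other agent has zero variation, so $\delta x^*=0$. Differentiating (1) now gives $\delta b_i=\delta A_ix^*$. The pairs satisfying this relation form a space of dimension $D$, which forces $k_i\ge m$. ∎

To bring in the poles, let
$$\Sigma(\theta)=\begin{bmatrix}J&B\\ C&F\end{bmatrix}$$
be the Jacobian of $(\Phi,\Psi)$ with respect to $(\zeta,b_1)$, evaluated at the equilibrium.

**Lemma IV.2** *(Linearization along a fiber):* We have
$$A^{-1}=F-CJ^{-1}B,\qquad\det\Sigma=\frac{\det J}{\det A}. \tag{5}$$
On each fiber of $\pi$, every entry of $\Sigma$ is a sum of at most $1+\sum_ik_i$ product functions.

*Proof:* Differentiate $\Phi(\theta,\zeta^*)=0$ and $\Psi(\theta,\zeta^*)=A^{-1}b$ with respect to $b_1$. This gives the first identity, and the Schur complement formula gives the second.

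By the chain rule, an entry of $\Sigma$ is a direct partial derivative of one of $f_0,\dots,f_n,h_1$, plus one term for each component of $u$. Each of these terms is a partial derivative of the same map times a partial derivative of some $g_j$. Apart from $(\xi^*,u^*)$, each derivative involves the data and private state of at most one agent. The claim follows from Lemma IV.1(i). ∎

### B. Lower Bound

With few signals, some fiber contains many very different instances. Exchanging the data of one agent between two of them changes $\det A$ by a large factor. By Lemma IV.2, $\det J$ must then vary by a large factor too.

**Theorem IV.3** *(Polynomial slowdown below the threshold):* Consider a solver on $\Omega_\kappa$, $\kappa<\infty$, with $d$ states, and let $i\ne j$ be two agents.

(i) If $k_i+k_j<D+2m$, then
$$\Lambda\ge c\,\kappa^{\varepsilon},$$
where $c,\varepsilon>0$ depend only on $m$, $n$ and $d$.

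(ii) If $\mathcal S=\mathbb R^{m\times m}$ and $k_i+k_j<2m+\binom{m-2r+2}{2}$ for an integer $1\le r\le m/2$, then one can take $\varepsilon=2r/d$.

In particular, a solver with finite spread on $\Omega_\infty$ has $k_i+k_j\ge D+2m$ for all $i\neq j$.

*Proof:* Since $\Lambda\ge1$, it suffices to treat $\kappa$ larger than a constant depending on $m$ and $n$. We may assume that $0<\ell\le L<\infty$ and $\{i,j\}=\{1,2\}$.

*Step 1: Reduction to two agents.* Take a two-agent instance in $\Omega_{\kappa/(2n)}$. Give agent $l\in\{1,2\}$ the data $(nA_l-\frac{n-2}{2}I,\ nb_l)$, and give every other agent $(I,0)$. The resulting instance lies in $\Omega_\kappa$ and has the same solution. The other agents now have fixed data, so their states can be appended to $\xi$, and their signals become functions of $\xi$. We obtain a two-agent solver on $\Omega_{\kappa/(2n)}$ with the same $d,k_1,k_2$ and no larger spread. From now on, $n=2$.

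In both parts of the theorem, $1+k_1+k_2\le(m+1)^2$. By Lemma IV.2, on each fiber $\det\Sigma$ is a sum of at most
$$R=(d+m)!\,(m+1)^{2(d+m)}$$
product functions.

*Step 2: A bound from any large family of matrices.* Let $\nu>k_1+k_2-2m$. Let $M:\mathbb R^\nu\to\mathcal S$ be smooth, with $M+M^\top\succ I$ and $\|M\|<\kappa$ on $[0,1]^\nu$. For $t,t'$ in the cube, put
$$a(t,t')=\det\big(M(t)+M(t')^\top\big)>0,\qquad \chi(t,t')=\frac{a(t,t')}{\sqrt{a(t,t)\,a(t',t')}} .$$
Let $\chi_0$ be the minimum of $\chi$ over pairs with $\|t-t'\|_\infty\ge1/R$. We claim that
$$\Lambda^d\ge\chi_0/R. \tag{6}$$

Fix any $\bar x\in\mathbb R^m$. Let $\theta(t,t')$ be the instance
$$A_1=M(t),\qquad A_2=M(t')^\top,\qquad b_l=A_l\bar x,$$
whose solution is $\bar x$. Along this family, the variations of $\theta_l$ lie in the $D$-dimensional space $\{\delta b_l=\delta A_l\bar x\}$. By Lemma IV.1(ii), $\partial_{\theta_l}\pi$ has rank at most $k_l-m$ on that space. Hence the map $t\mapsto\pi(\theta(t,t))$ has rank at most $k_1+k_2-2m<\nu$.

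Lemma II.1 provides points $t^0,\dots,t^R$, at mutual distance at least $1/R$, for which the instances $\theta(t^s,t^s)$ lie in one fiber. By Lemma IV.1(i), every $\theta(t^s,t^{s'})$ lies in that fiber. Consider the $(R+1)\times(R+1)$ matrix
$$Q_{ss'}=\sqrt{a(t^s,t^s)\,a(t^{s'},t^{s'})}\;\det\Sigma\big(\theta(t^s,t^{s'})\big)=\frac{\det J(\theta(t^s,t^{s'}))}{\chi(t^s,t^{s'})},$$
where the second equality uses (5). The first expression shows that $Q$ has rank at most $R$. The second gives $|Q_{ss}|\ge\ell^d$ and $|Q_{ss'}|\le L^d/\chi_0$ for $s\ne s'$. A singular matrix is not strictly diagonally dominant, so $\ell^d\le RL^d/\chi_0$. This proves (6).

*Step 3: Proof of (i).* Take $\nu=D$. Let $S(t)$ be the symmetric matrix whose entries on and above the diagonal are the first $m(m+1)/2$ coordinates of $t$. Let $K(t)$ be the skew-symmetric matrix whose entries above the diagonal are the remaining coordinates. For symmetric data, $K=0$. Both matrices have norm at most $m$ on the cube.

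Define $\tau>0$ by $\kappa=(m+1)e^{(2m+1)\tau}$, and set
$$P(t)=\exp\big(\tau(S(t)+mI)\big),\qquad M(t)=P(t)+e^{(2m+1)\tau}K(t).$$
Then $I\preceq P\preceq e^{2m\tau}I$ and $\|M\|<\kappa$ on the cube. Let $\|t-t'\|_\infty\ge1/R$, and use primes for values at $t'$. There are two cases.

Suppose first that $\|S-S'\|\ge1/R$. Let $e^{\mu_1},\dots,e^{\mu_m}$ be the eigenvalues of $P^{-1}P'$, and let $\mu=\max_l|\mu_l|$. Then $e^{-\mu}P\preceq P'\preceq e^{\mu}P$. Operator monotonicity gives $\mu\ge\|\log P-\log P'\|\ge\tau/R$. Therefore
$$\chi(t,t')\ge\frac{\det(P+P')}{\sqrt{\det(2P)\det(2P')}}=\prod_l\cosh\frac{\mu_l}{2}\ge\frac12e^{\tau/(2R)} .$$

Otherwise, $\|K-K'\|\ge1/R$. Put $H=2P$, $H'=2P'$ and $E=M'-M$. We have $M'+M^\top=H+E$ and $E+E^\top=H'-H$, so
$$(M'+M^\top)^\top H^{-1}(M'+M^\top)=H'+E^\top H^{-1}E .$$
Taking determinants gives
$$\chi(t,t')^2=\det(I+W^\top W),\qquad W=H^{-1/2}E\,H'^{-1/2}.$$
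The norm of $E$ is at least that of its skew-symmetric part. Thus
$$\chi(t,t')\ge\|W\|\ge\frac{\|E\|}{2e^{2m\tau}}\ge\frac{e^\tau}{2R}.$$

The two cases give $\chi_0\ge e^{\tau/(2R)}/(2R)$. By (6), part (i) holds with $\varepsilon=1/(2(2m+1)Rd)$.

*Step 4: Proof of (ii).* Take $\nu=\binom{m-2r+2}{2}$. Among the skew-symmetric matrices, those of rank at most $2r-2$ form an algebraic cone of codimension $\nu$. A generic $\nu$-dimensional subspace meets this cone only at the origin. Parametrize such a subspace by a linear bijection $t\mapsto K(t)$ with $\|K(t)\|\le1$ on the cube. By compactness, the $2r$ largest singular values of $K(t)$ are at least $c_0\|t\|_\infty$ for all $t$, where $c_0>0$ depends only on $m$ and $r$.

For $\kappa>2$, set $M(t)=I+\frac\kappa2K(t)$. If $\|t-t'\|_\infty\ge1/R$, then
$$\chi(t,t')=\det\Big(I+\frac\kappa4K(t-t')\Big)\ge\Big(\frac{c_0\kappa}{4R}\Big)^{2r}.$$
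Part (ii) follows from (6).

For the last assertion, restrict a solver on $\Omega_\infty$ to $\Omega_\kappa$ and let $\kappa\to\infty$. ∎

The constants do not depend on the maps in (2), so the theorem applies even when the algorithm is designed with knowledge of $\kappa$. In discrete time, (3) turns it into $1-\rho\le(2/c)\kappa^{-\varepsilon}$. The exponent obtained in (i) is very small. In contrast, with $O(m)$ signals and $O(m)$ states in total, the exponent in (ii) stays bounded away from zero as $m\to\infty$.

The theorem also bounds the traffic on links. By a *network solver* we mean a solver with no shared state in which each signal is sent along an edge of a digraph, and each agent uses only the signals that it receives.

**Corollary IV.4** *(Cut bound):* Consider a network solver on $\Omega_\kappa$, $\kappa<\infty$, with $d$ states. If fewer than $D+2m$ signals cross some cut, counting both directions, then $\Lambda\ge c\kappa^\varepsilon$, where $c,\varepsilon>0$ depend only on $m$, $n$ and $d$.

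*Proof:* Let $V_1,V_2$ be the sides of the cut. Given a two-agent instance in $\Omega_{\kappa/n}$, give each agent in $V_l$ the data $\frac{n}{|V_l|}(A_l,b_l)$. This instance lies in $\Omega_\kappa$ and has the same solution. Regard each side as one agent, whose signals are those crossing the cut, and apply Theorem IV.3. ∎

**Remark 2** *(Periodic algorithms):* Sending the entries of a matrix in rotation takes one signal per step, so time invariance cannot simply be dropped. For periodic algorithms, the bound applies to a full period. Suppose that a $T$-periodic discrete-time version of (2) has, for each instance, exactly one $T$-periodic trajectory. Suppose also that the estimates on it are correct and its Floquet multipliers have modulus at most $\rho^T<1$.

Keep one copy of the state per phase, and update each copy from the preceding one. The result is a time-invariant solver with $Tk_i$ signals, in which the eigenvalues of $I+J$ are $T$th roots of the multipliers. A common $\rho$ on $\Omega_\infty$ therefore requires $T(k_i+k_j)\ge D+2m$. We make no claim about randomized, nonsmooth or aperiodic algorithms, or about algorithms with several equilibria. •

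### C. Matching Algorithms

A finite exchange of messages can be turned into a solver by running all its stages at once.

**Lemma IV.5** *(From finite exchanges to solvers):* Suppose that, on $\Omega_\infty$, all agents obtain $x^*$ after a fixed sequence of scalar messages, $k_i$ of them sent by agent $i$. Suppose that the agents use only arithmetic operations, and that all divisors exceed $1$. Then there is a solver on $\Omega_\infty$ with these $k_i$, no shared state, and all poles equal to $-1$. It converges from every initial state. In discrete time, it does so in a number of steps that is independent of the data.

*Proof:* Replace the reciprocal by a smooth function on $\mathbb R$ that agrees with it on $[1,\infty)$. Each agent $l$ keeps a register $\eta_{l,s}$ for each message $s$ that it sends or receives, with
$$\Delta\eta_{l,s}=u^{(s)}-\eta_{l,s}.$$
The sender computes the signal $u^{(s)}$ from its data and its registers for earlier messages. Estimates are computed from the data and registers in the same way.

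The system is triangular in $s$. Its only equilibrium holds the correct messages, and $I+J$ is nilpotent. In discrete time, register $s$ is correct after $s$ steps. In continuous time, each register is a stable filter whose input converges, by induction on $s$. ∎

Gaussian elimination in the natural order meets the condition on divisors. Indeed, the $r$th pivot of $A$ equals $v^\top Av$, where $v$ has $r$th entry $1$, has later entries $0$, and makes the first $r-1$ entries of $Av$ vanish. On $\Omega_\infty$, this pivot exceeds $n/2\ge1$.

It follows that the threshold $D+2m$ is sharp for every $n$ and both choices of $\mathcal S$. All agents but one send their $D+m$ data entries, and the remaining agent returns the $m$ entries of $x^*$. Corollary IV.4 is sharp on every edge of a bidirectional tree, where partial sums travel to the root and $x^*$ travels back. For two agents, the load can also be divided in every intermediate way.

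**Theorem IV.6** *(Feasible bandwidths for two agents):* Let $n=2$ and $\mathcal S=\mathbb R^{m\times m}$. A solver with finite spread on $\Omega_\infty$ and signal counts $k_1,k_2$ exists if and only if
$$k_1\ge m,\qquad k_2\ge m,\qquad k_1+k_2\ge m^2+2m.$$
In that case, there is one with all the properties in Lemma IV.5.

*Proof:* Necessity follows from Lemma IV.1(ii) and Theorem IV.3.

For sufficiency, write $x^s$ for the $s$th unknown and $e_i^s(x)$ for the $s$th entry of $A_ix-b_i$. Let $\mathcal X_r$ be the solution set of the first $r$ equations of (1), parametrized by $x^{r+1},\dots,x^m$. For integers $0\le q\le r\le m-1$, consider the following exchange. Affine functions are sent through their coefficients.

1. Agent 2 sends $e_2^1,\dots,e_2^r$, using $r(m+1)$ numbers. Agent 1 now knows $\mathcal X_r$.
2. Agent 1 sends the expressions for $x^1,\dots,x^q$ on $\mathcal X_r$, using $q(m-r+1)$ numbers.
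3. Agent 2 substitutes these into $e_2^{r+1}$ and sends the resulting affine function of $x^{q+1},\dots,x^m$, using $m-q+1$ numbers. This function agrees with $e_2^{r+1}$ on $\mathcal X_r$, so agent 1 now knows $\mathcal X_{r+1}$.
4. Agent 1 sends the restrictions to $\mathcal X_{r+1}$ of $x^{q+1},\dots,x^{r+1}$ and of $e_1^{r+2},\dots,e_1^m$, using $(m-q)(m-r)$ numbers. Together with step 2, this gives agent 2 both $\mathcal X_{r+1}$ and the remaining equations on it. Agent 2 computes $x^*$.
5. Agent 2 sends the last $m-r-1$ entries of $x^*$, from which agent 1 recovers the others.

The only divisors are pivots of $A$. Agent 1 sends $m(m-r)+q$ numbers and agent 2 sends $m(r+2)-q$, for a total of $m^2+2m$.

Write any integer $k\in[m,m^2+m]$ as $k=vm+w$, with $1\le v\le m$ and $0\le w\le m$. If $v+w\le m$, the choice $(r,q)=(m-v,w)$ makes agent 1 send $k$ numbers. Otherwise, the choice $(r,q)=(v-1,m-w)$ makes agent 2 send $k$ numbers. Exchanging roles if necessary, we obtain every pair $(k,\ m^2+2m-k)$. Now apply Lemma IV.5, setting any surplus signals to zero. ∎

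## V. Bandwidth for Data-Independent Poles

Entrywise averaging has a stronger property than a common rate: its poles do not depend on the data at all. Here we determine the cost of this property for any number of agents. The lower bound needs no ill-conditioned instances, and it only involves the poles visible in one estimate.

We say that a solver has *fixed observable poles* if there is a nonzero real polynomial $p$, independent of $\theta$, such that $C(\theta)\,p(J(\theta))=0$ on $\Omega$. By the Cayley–Hamilton theorem, this holds if all poles are independent of the data. In particular, it holds in discrete time under the local superlinear convergence condition
$$\|\zeta(t+T)-\zeta^*\|=o(\|\zeta(t)-\zeta^*\|)$$
for some $T$, since $I+J$ is then nilpotent.

**Theorem V.1** *(Exact total bandwidth for fixed poles):* Let $\mathcal S=\mathbb R^{m\times m}$. Every solver with fixed observable poles, on any set $\Omega$ as in Definition III.1, satisfies
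$$\sum_{i=1}^nk_i\ge\frac{nm(m+3)}2-m. \tag{7}$$
Equality is attained by a solver on $\Omega_\infty$ with the properties in Lemma IV.5.

*Proof:* Since $J$ is invertible, we may remove the roots of $p$ at zero and normalize it as $p(s)=1-s\,\tilde p(s)$. Then $CJ^{-1}=C\tilde p(J)$, and (5) becomes
$$A^{-1}=F-C\,\tilde p(J)B .$$
By Lemma IV.2, $1/\det A$ is a finite sum of product functions on every fiber of $\pi$. So is the polynomial $\det A$.

Rank is lower semicontinuous, so there is an instance near which every $\partial_{\theta_i}\pi$ has constant rank. Let $\prod_iX_i$ be the fiber through it. By the constant rank theorem and Lemma IV.1, each $X_i$ is locally a $C^1$ manifold of dimension at least $m^2+m-k_i$.

By Lemma II.2, on a product of nonempty open subsets of these manifolds, $\log|\det A|$ is a sum of functions of the individual $\theta_i$. Fix a point of this product. Differentiating along $X_i$ and then along $X_j$, with $i\ne j$, gives
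$$\operatorname{tr}(A^{-1}\delta A_i\,A^{-1}\delta A_j)=0 \tag{8}$$
for all tangent vectors.

Let $U_i$ be the space of matrices $A^{-1}\delta A_i$ arising from tangent vectors to $X_i$. Since $x^*$ is constant on the fiber, $\delta A_i$ determines $\delta b_i$. Hence
$$\dim U_i\ge m^2+m-k_i. \tag{9}$$
By (8), the $U_i$ are pairwise orthogonal for the bilinear form $\operatorname{tr}(XY)$. This form is positive definite on symmetric matrices and negative definite on skew-symmetric ones. Its signature is therefore $(N+m,N)$, where $N=m(m-1)/2$.

Suppose that its restriction to $U_i$ has $n_i^+$ positive, $n_i^-$ negative and $n_i^0$ zero eigenvalues. Choose a complement to the radical in each $U_i$. These complements form a nondegenerate orthogonal direct sum, whose orthogonal complement has signature
$$\Big(N+m-\sum_in_i^+,\ \ N-\sum_in_i^-\Big).$$
The radical of each $U_i$ is a totally isotropic subspace of this orthogonal complement. Thus $n^0=\max_in_i^0$ is at most each of the two numbers displayed. It follows that
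$$\sum_i\dim U_i\le(N+m-n^0)+(N-n^0)+n\,n^0\le nN+m,$$
where we used $n\ge2$ and $n^0\le N$. Together with (9), this gives (7).

To attain the bound, the agents perform Gaussian elimination jointly. Before stage $r=1,\dots,m$, all of them know $x^1,\dots,x^{r-1}$ as affine functions of $x^r,\dots,x^m$. Each agent substitutes these into the $r$th entry of $A_ix-b_i$. Agents $1,\dots,n-1$ each send the resulting $m-r+2$ coefficients. Agent $n$ adds them to its own, solves for $x^r$, and sends the $m-r+1$ coefficients of that expression.

After stage $m$, all agents know $x^*$. Agent $n$ has sent $m(m+1)/2$ numbers, and every other agent has sent $m(m+3)/2$. Lemma IV.5 completes the proof. ∎

## VI. Examples

*Sharpness of the explicit exponent:* Let the agents emit $u_i=A_ix-b_i$, and let a shared estimate obey
$$\Delta^Tx=-\frac1n\sum_iu_i$$
for an integer $T\ge1$. This is a solver with $k_i=m$ and $d=Tm$. Its poles are the $T$th roots of the eigenvalues of $-A/n$. On $\Omega_\kappa$ those eigenvalues have moduli between $1/2$ and $\kappa$, so
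$$\Lambda\le(2\kappa)^{m/d}.$$
For nonsymmetric data and even $m$, Theorem IV.3(ii) with $r=m/2$ gives $\Lambda\ge c\kappa^{m/d}$ for every solver with the same resources. The exponent of the spread is therefore exact in this case. The example is globally exponentially stable for $T=1$ in continuous time, but need not be stable for larger $T$.

*A network of ten agents:* The simulations in [1] use $n=10$ and $m=5$. The algorithm in Remark 1 then has $10$ signals per agent, while a data-independent rate requires $35$ for every pair of agents. No solver with $17$ or fewer signals per agent achieves such a rate, whatever its memory. Summing over pairs shows that at least $175$ signals are needed in total. For data-independent poles the minimum is exactly $195$, compared with $300$ for entrywise averaging.

## VII. Conclusions and Future Work

For $C^1$ time-invariant algorithms with finite memory and a single nondegenerate equilibrium, dependence of the rate on the data is an unavoidable cost of exchanging vectors instead of matrices. It remains polynomial in $\kappa$ whenever some pair of agents emits fewer than $m^2+2m$ signals, and it can be removed at that threshold.

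Three questions remain open. For $n\ge3$ and nonsymmetric data, the least total bandwidth for finite spread lies between $nm(m+2)/2$ and $nm(m+3)/2-m$, so we have determined it only to leading order in $m$. The best exponent of $\kappa$ for stable solvers with given bandwidth and memory is not known in general. Finally, one may ask how much bandwidth can be saved by smooth algorithms that have several stable equilibria and still converge to the solution from almost every initial state.
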